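# Sub-Gaussian Confidence Regions and Confidence-Independent Mean Estimation in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the mean of a heavy-tailed random vector when neither its covariance nor the required confidence level is given. On the real line, Devroye, Lerasle, Lugosi and Oliveira showed that a weak regularity condition, satisfied by every symmetric distribution, permits sub-Gaussian confidence intervals and a single estimator that is sub-Gaussian at all confidence levels. Multivariate sub-Gaussian estimators for distributions with only two moments, in contrast, take the confidence level as an input, and their error bounds cannot be computed from the data. We prove that regularity of the one-dimensional projections removes both limitations, in every dimension and for every norm. Our confidence regions are calibrated by random signs. They yield one estimator that attains the sub-Gaussian rate, even in its direction-dependent form, down to exponentially small failure probabilities and with an unknown number of outliers. For the Euclidean norm we also give a polynomial-time construction with the usual sub-Gaussian rate, and a general reduction from confidence balls to confidence intervals. Two lower bounds delimit the results.

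*Key words:* mean estimation, heavy tails, confidence regions, sample complexity, adaptive estimation

## 1 Introduction

Estimating an expectation from a sample is a basic step in machine learning, where risks, gradients and rewards are all learned in this way. The sample mean is reliable for light-tailed data. Under a variance assumption alone, however, its deviation probabilities may decay only polynomially. This has motivated the study of *sub-Gaussian estimators*, whose finite-sample deviations match those of the Gaussian case [1].

Consider $n$ i.i.d. vectors in $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$ Lugosi and Mendelson [2] constructed an estimator whose Euclidean error is, with probability $1-\delta$, of order

$$\sqrt{\operatorname{Tr}\Sigma/n}+\sqrt{\lambda_1\ln(1/\delta)/n}.\tag{1}$$

This rate is attainable in polynomial time [3, 4, 5]. For general norms, the first term becomes the expected error of the sample mean [6, 7], or its Gaussian counterpart if $\Sigma$ is known up to constants [8]. A *direction-dependent* refinement of (1) was proved in [9], assuming that the $L_q$ and $L_2$ norms of all centered projections are equivalent for some $q>2$.

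These results share two limitations. The estimator must be *tuned to* $\delta$. Moreover, the error bound involves the unknown distribution, so it does not give a *confidence region*. Neither limitation can be removed for the class of all finite-variance distributions [10, 11].

For $d=1$, Devroye, Lerasle, Lugosi and Oliveira [10] removed both for *regular* distributions, whose sample means fall on either side of $\mu$ with probability at least $1/3$. They also asked which classes admit sub-Gaussian confidence intervals. Their solution does not extend directly to vectors. Applied to the coordinates it gives the rate $\sqrt{\operatorname{Tr}\Sigma\,\ln(d/\delta)/n}$, and applied to a net of directions it replaces $\operatorname{Tr}\Sigma$ with $d\lambda_1$.

Other approaches cover parts of the problem. Lepski's method [12] removes the dependence on $\delta$ if the quantities in (1) are supplied. Guarantees over a range of levels are available under higher moments and a suitable scale parameter [13]. Depth-based median-of-means estimators [14] adapt to $\Sigma$, but their rates involve $d$. Sign-flipping gives confidence regions under symmetry [15, 16], but these regions contain the sample mean and inherit its deviations. To our knowledge, a dimension-free counterpart of the result of [10] has remained open, even for symmetric distributions and the Euclidean norm.

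We provide such a counterpart. Our *main contributions* are the following.

1. Assuming only that the projections are regular, we construct data-driven confidence regions of sub-Gaussian size in an arbitrary norm. They give one estimator for all confidence levels and outlier counts in an exponentially wide range of $\delta$.
2. The guarantee is direction-dependent. It implies the bound of [9] under a weaker assumption, with an absolute constant and without knowledge of $\delta$.
3. For the Euclidean norm we obtain confidence balls and a confidence-independent estimator with rate (1) in polynomial time. We also prove that *any* sub-Gaussian confidence intervals for the projections yield such balls.
4. We show that the general-norm rate cannot be replaced with its Gaussian analogue, and that finite covariance alone does not permit direction-dependent accuracy.

Section 2 states the model and Section 3 presents the algorithm. Section 4 contains the main theorem. Section 5 treats the Euclidean norm, Section 6 gives the lower bounds, and Section 7 concludes.

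## 2 Problem Setting

This section fixes the notation and discusses the assumptions.

### 2.1 Data Generation

Let

$$X_t\doteq\mu+W_t,\qquad t=1,\dots,n,$$

where $\mu\in\mathbb R^d$ is unknown and $W_t$ is a random noise vector. We observe a possibly corrupted version $Y_1,\dots,Y_n$ of this sample.

The space carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write

$$\bar W_m\doteq\frac1m\sum_{t=1}^mW_t,\qquad \sigma_p(v)\doteq\big(\mathbb E|\langle v,W_1\rangle|^p\big)^{1/p},\qquad\sigma(v)\doteq\sigma_2(v).$$

When the covariance exists, we set $\lambda_i=0$ for $i>d$. The letter $C$ denotes absolute constants. No constant depends on $d$ or on the norm, and none has been optimized.

### 2.2 Assumptions

**A1.** *The noise vectors are i.i.d., integrable and have zero mean.*

**A2.** *There is a known integer $m_0\ge1$ such that, for all $v\in\mathbb R^d$ and $m\ge m_0$,*

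$$\mathbb P\big(\langle v,\bar W_m\rangle\le0\big)\ge1/3.$$

This is the regularity condition of [10], imposed on each projection separately. It holds with $m_0=1$ whenever $W_1$ and $-W_1$ have the same distribution, however heavy the tails are. In that case our estimator has no tuning parameter.

A2 is also weaker than the assumption of [9]. Indeed, if $\sigma_q(v)\le\kappa\,\sigma(v)$ for all $v$ and some $q\in(2,3]$, the Berry–Esseen theorem gives A2 with $m_0=\lceil(C\kappa^q)^{2/(q-2)}\rceil$.

**A3.** *We have $Y_t=X_t$ for all but at most $\nu$ indices.*

The number $\nu$ is unknown and may be zero. The positions and values of the outliers may depend on the whole clean sample.

## 3 The Sign-Calibrated Algorithm

Split the sample into blocks. By A2, in any *fixed* direction roughly a third of the block means, or more, lie at or below $\mu$. In high dimension, a direction chosen after seeing the data may put all of them above $\mu$, but only by a limited *margin*. The algorithm learns this margin by finding the scale at which linear functions can no longer fit random signs.

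Let $\phi(x)\doteq\min\{1,\max\{0,x\}\}$. For $r>0$, define

$$\mathcal F_r\doteq\{\,z\mapsto\phi(\langle v,z\rangle-b):\ \|v\|_*\le1/r,\ b\in\mathbb R\,\}.$$

These classes shrink as $r$ grows, and they are closed under translations of $z$. Empirical Rademacher averages of such classes are a standard tool in margin bounds for classification [17]. Regions defined by directional quantiles of block means appear in [6, 7, 14].

> **Algorithm 1: Confidence region of level $\ell$**
>
> **Input:** the sample and an integer $1\le\ell\le n/10^6$.
>
> 1. Set $k\doteq10^6\ell$ and $m\doteq\lfloor n/k\rfloor$. Compute the means $Z_1,\dots,Z_k$ of $k$ disjoint blocks of $m$ observations.
> 2. With i.i.d. uniform signs $\alpha_1,\dots,\alpha_k$, define
> $$S(r)\doteq\mathbb E_\alpha\sup_{f\in\mathcal F_r}\frac1k\sum_{j=1}^k\alpha_jf(Z_j),\qquad \hat r\doteq\inf\{r>0:S(r)\le0.03\}.$$
> 3. Let $Q(v)$ be the $(k/5)$-th smallest of the numbers $\langle v,Z_j\rangle$, and let
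> $$D(\theta)\doteq\sup_{\|v\|_*\le1}\big[Q(v)-\langle v,\theta\rangle\big].$$
> 4. Return $\mathcal C_\ell\doteq\{\theta:D(\theta)\le\hat r\}$.

The function $S$ is nonincreasing, and $S(r)\le1/(2\sqrt k)+\max_j\|Z_j-Z_1\|/r$. Hence $\hat r$ is finite. The function $D$ is convex and coercive, so $\mathcal C_\ell$ is compact and convex.

The levels are combined by the intersection rule of [10, 12]. Let $L\doteq\lfloor n/(10^6m_0)\rfloor$, and assume $L\ge1$.

> **Algorithm 2: Confidence-independent estimator**
>
> 1. Compute $\mathcal C_1,\dots,\mathcal C_L$.
> 2. If $\mathcal C_L$ is empty, let $\hat\mu$ minimize the function $D$ of level $L$.
> 3. Otherwise, find the smallest $\hat\ell$ for which $\bigcap_{i=\hat\ell}^L\mathcal C_i$ is nonempty. Let $\hat\mu$ be the point of this set with the least Euclidean norm.

The regions have guaranteed coverage.

**Theorem 1.** *Assuming A1–A3, for every level $\max\{1,\nu\}\le\ell\le L$,*

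$$\mathbb P(\mu\in\mathcal C_\ell)\ge1-2e^{-50\ell}.$$

*Proof.* Let $Z_j^\circ$ be the block means of the clean sample. Let $s(r)$ be the expectation of $S(r)$ computed from them. We use the following lemma, proved in Appendix A.

**Lemma 1.** *Assume A1, A3 and $\ell\ge\nu$. For every fixed $r>0$, each of the following inequalities fails with probability at most $e^{-50\ell}$:*

$$S(r)\ge s(r)-0.01,\tag{2}$$

$$S(r)\le s(r)+0.01,\tag{3}$$

$$\sup_{f\in\mathcal F_r}\Big[\frac1k\sum_{j=1}^kf(Z_j)-\mathbb Ef(Z_1^\circ)\Big]\le2s(r)+0.01.\tag{4}$$

Define the deterministic radius $r_0\doteq\inf\{r>0:s(r)\le0.04\}$. It is finite by dominated convergence. We show that $D(\mu)\le r_0\le\hat r$ with high probability.

If $0<r<r_0$, then $s(r)>0.04$. Thus (2) gives $S(r)>0.03$, and monotonicity gives $\hat r\ge r$. Letting $r\uparrow r_0$, we obtain $\mathbb P(\hat r<r_0)\le e^{-50\ell}$. This is trivial when $r_0=0$.

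If $r>r_0$, then $s(r)\le0.04$. For $\|v\|_*\le1$, the function $f(z)=\phi(\langle v,z-\mu\rangle/r)$ belongs to $\mathcal F_r$. Since $m\ge m_0$, A2 gives $\mathbb Ef(Z_1^\circ)\le2/3$. On the event (4), simultaneously for all such $v$,

$$\#\{j:\langle v,Z_j-\mu\rangle\ge r\}\le(2/3+0.09)k<4k/5.$$

Therefore $Q(v)-\langle v,\mu\rangle<r$ for all these $v$, so $D(\mu)\le r$. Letting $r\downarrow r_0$, we obtain $\mathbb P(D(\mu)>r_0)\le e^{-50\ell}$. A union bound completes the proof. ∎

Because $\hat r$ is compared with one deterministic radius, no union bound over scales is needed, and hence no prior bound on the scale. The proof does not use integrability, so it also covers the center of any symmetric distribution.

## 4 Sample Complexity of the Regions

We now bound the sizes of the regions and the error of $\hat\mu$. With the block length $m$ of level $\ell$, let

$$w_\ell(v)\doteq\mathbb E|\langle v,\bar W_m\rangle|,$$

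$$\Lambda_\ell\doteq\inf_{\operatorname{rank}T\le2\ell}\Big\{\mathbb E\|(I-T)\bar W_n\|+\sup_{\|v\|_*\le1}w_\ell\big((I-T)^{\mathrm T}v\big)\Big\},$$

where $T$ ranges over $d\times d$ matrices. The first quantity measures the noise in direction $v$. The second measures the noise that remains after $2\ell$ directions are discarded. The algorithms use neither.

**Theorem 2.** *Assume A1–A3 and let $\max\{1,\nu\}\le\ell\le L$. With probability at least $1-5e^{-50\ell}$, the region $\mathcal C_\ell$ contains both $\mu$ and $\hat\mu$, and*

$$|\langle v,\theta-\mu\rangle|\le10\,w_\ell(v)+1600\,\Lambda_\ell\,\|v\|_*\qquad\text{for all }\theta\in\mathcal C_\ell,\ v\in\mathbb R^d.\tag{5}$$

The estimator does not depend on $\ell$, so the level can be selected in the analysis.

**Corollary 1.** *Assume A1–A3. Let $\delta\in(0,1)$ and suppose that $\ell\doteq\max\{\lceil\ln(1/\delta)\rceil,\nu\}\le L$. With probability at least $1-\delta$, we have $\mu\in\mathcal C_\ell$, and the following bounds hold for $\theta=\hat\mu$ and for every other $\theta\in\mathcal C_\ell$.*

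*(a) In any norm, for every $p\in(1,2]$,*

$$\|\theta-\mu\|\le C\Big(\mathbb E\|\bar W_n\|+\sup_{\|v\|_*\le1}\sigma_p(v)\,(\ell/n)^{1-1/p}\Big).\tag{6}$$

*(b) If the norm is Euclidean and the covariance exists, then for all $v$,*

$$|\langle v,\theta-\mu\rangle|\le C\bigg(\sigma(v)\sqrt{\frac\ell n}+\|v\|\sqrt{\frac1n\sum_{i>\ell}\lambda_i}\,\bigg).\tag{7}$$

*Proof.* For independent centered variables and $1\le p\le2$, we have $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$ [18]. Since $m\ge n/(2k)$, it follows that $w_\ell(v)\le C\sigma_p(v)(\ell/n)^{1-1/p}$. Taking $T=0$ gives (a).

For (b), let $T$ project onto the $\min\{2\ell,d\}$ leading eigenvectors of $\Sigma$. Then

$$\Lambda_\ell\le\Big(\frac1n\sum_{i>2\ell}\lambda_i\Big)^{1/2}+C\Big(\frac{\ell\lambda_{2\ell+1}}n\Big)^{1/2},$$

and $\ell\lambda_{2\ell+1}\le\sum_{i>\ell}\lambda_i$. ∎

For $p=2$, bound (6) is the rate of [7], and (7) is the rate of [9]. Here they hold for a single estimator at every $\delta\ge e^{-L}$, and they also bound the size of a confidence region. For symmetric distributions $L$ is proportional to $n$. This range is of optimal order even for $d=1$ and known $\delta$ [10].

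***Proof of Theorem 2.*** We first bound the learned margin. We then locate the quantiles $Q(v)$ in all directions at once, and finally combine the levels.

*Step i)* The following lemma is proved in Appendix B.

**Lemma 2.** *Assuming A1, we have $s(r)\le0.01+8\Lambda_\ell/r$ for every $r>0$.*

Fix $r>800\Lambda_\ell$, so that $s(r)\le0.02$. With probability at least $1-2e^{-50\ell}$, both (3) and (4) hold. We work on this event. By (3), $S(r)\le0.03$, and hence $\hat r\le r$.

*Step ii)* For $\|v\|_*\le1$, consider

$$f(z)=\phi\Big(\frac{\langle v,z-\mu\rangle-10w_\ell(v)}r\Big)\in\mathcal F_r.$$

Markov's inequality gives $\mathbb Ef(Z_1^\circ)\le0.1$, also when $w_\ell(v)=0$. By (4), at most $0.15k$ indices satisfy $\langle v,Z_j-\mu\rangle\ge10w_\ell(v)+r$. The same holds for $-v$. The $(k/5)$-th smallest projection lies in neither tail, so

$$|Q(v)-\langle v,\mu\rangle|\le10w_\ell(v)+r.\tag{8}$$

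By the definition of $D$, every $\theta$ then satisfies

$$\langle v,\mu-\theta\rangle\le D(\theta)+10w_\ell(v)+r.\tag{9}$$

For $\theta\in\mathcal C_\ell$ we have $D(\theta)\le\hat r\le r$. Using $\pm v$ and homogeneity, we obtain

$$|\langle v,\theta-\mu\rangle|\le10w_\ell(v)+2r\|v\|_*\qquad\text{for all }\theta\in\mathcal C_\ell,\ v\in\mathbb R^d.$$

As $r\downarrow800\Lambda_\ell$, the events described by this display decrease to the event (5). Thus (5) has probability at least $1-2e^{-50\ell}$.

*Step iii)* By Theorem 1, all of $\mathcal C_\ell,\dots,\mathcal C_L$ contain $\mu$, except with probability at most $2\sum_{i\ge\ell}e^{-50i}\le3e^{-50\ell}$. When they do, their intersection is nonempty. Hence $\hat\ell\le\ell$ and $\hat\mu\in\mathcal C_\ell$. Adding the failure probabilities proves the theorem. ∎

**Remark 1.** Steps i) and ii) do not use A2. By (8) and (9), with probability at least $1-2e^{-50\ell}$, every $\theta$ with $D(\theta)\le\max\{\hat r,\min D\}$ satisfies

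$$\|\theta-\mu\|\le20\sup_{\|v\|_*\le1}w_\ell(v)+1600\Lambda_\ell.$$

In particular, if $\nu\le L$, then $\hat\mu$ retains the rate (6) at the top level $\ell=L$ even when A2 fails.

## 5 The Euclidean Case

In this section the norm is Euclidean and the covariance exists. Write

$$R_\ell\doteq\sqrt{\operatorname{Tr}\Sigma/n}+\sqrt{\lambda_1\ell/n}.$$

We combine closed balls $\mathcal B_1,\dots,\mathcal B_L$ by the following *smallest-ball rule*. Find the smallest $\hat\ell$ such that $\mathcal B_{\hat\ell},\dots,\mathcal B_L$ intersect pairwise, and return the center $\tilde\mu$ of the smallest of these balls.

If $\mu$ belongs to all of $\mathcal B_\ell,\dots,\mathcal B_L$, then $\hat\ell\le\ell$. The selected ball then meets $\mathcal B_\ell$ and is no larger than it. Consequently,

$$\|\tilde\mu-\mu\|\le3\operatorname{radius}(\mathcal B_\ell).\tag{10}$$

### 5.1 A Polynomial-Time Outer Approximation

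Algorithm 1 optimizes over all directions, and we do not claim that it is efficient. However, $\mathcal C_\ell$ can be enclosed in a ball computed by the spectral filter of [19], applied to block means as in [5]. The filter is known. Our addition is that its final eigenvalue gives a valid confidence radius without any bound on $\Sigma$.

For weights $u\in[0,1]^k$, let

$$\theta_u\doteq\frac{\sum_ju_jZ_j}{\sum_ju_j},\qquad M_u\doteq\frac1k\sum_ju_j(Z_j-\theta_u)(Z_j-\theta_u)^{\mathrm T},\qquad\beta_u\doteq\sqrt{\lambda_{\max}(M_u)}.$$

> **Algorithm 3: Confidence ball of level $\ell$**
>
> 1. Form the blocks of Algorithm 1 and set $u=(1,\dots,1)$.
> 2. While $\sum_ju_j\ge0.98k$, do the following.
>    - Record $u$, and leave the loop if $\beta_u=0$.
>    - For a leading unit eigenvector $v$ of $M_u$, set $\tau_j\doteq\langle v,Z_j-\theta_u\rangle^2$.
>    - Replace each $u_j$ with $u_j\big(1-\tau_j/\max_{i:u_i>0}\tau_i\big)$.
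> 3. Select the recorded $u$ with the smallest $\beta_u$. Return the ball $\mathcal B_\ell$ with center $\theta_u$ and radius $210\beta_u$.

Each update sets a new weight to zero. Hence all levels together require at most $n^2$ leading-eigenvector computations and polynomially many further arithmetic operations.

**Theorem 3.** *Assume A1–A3, and apply the smallest-ball rule to the balls of Algorithm 3. For every $\max\{1,\nu\}\le\ell\le L$, with probability at least $1-e^{-\ell}$,*

$$\mu\in\mathcal B_\ell,\qquad\operatorname{radius}(\mathcal B_\ell)\le CR_\ell,\qquad\|\tilde\mu-\mu\|\le CR_\ell.$$

*Proof. Step i)* We show that $\mathcal C_\ell\subseteq\mathcal B_\ell$ for every sample. Let $u$ be the selected weights and let $v$ be a unit vector. The indices with $|\langle v,Z_j-\theta_u\rangle|>10\beta_u$ have total weight at most $0.01k$. Since the total removed weight is at most $0.02k$, there are at most $0.03k$ such indices. Hence $Q(v)\ge\langle v,\theta_u\rangle-10\beta_u$.

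Next, a function $f\in\mathcal F_r$ with slope vector $v'$ satisfies

$$|f(Z_j)-f(\theta_u)|\le(1-u_j)+u_j|\langle v',Z_j-\theta_u\rangle|.$$

Averaging and applying the Cauchy–Schwarz inequality gives

$$S(r)\le1/(2\sqrt k)+0.02+\beta_u/r,$$

so $\hat r\le200\beta_u$. Every $\theta\in\mathcal C_\ell$ therefore satisfies $\langle v,\theta\rangle\ge Q(v)-\hat r\ge\langle v,\theta_u\rangle-210\beta_u$ for all unit $v$. This is the claimed inclusion.

*Step ii)* The radius is bounded by two lemmas, which follow the arguments of [4, 5, 19]. They are proved with our constants in Appendices C and D.

**Lemma 3.** *Assume A1, A3 and $\ell\ge\nu$. With probability at least $1-e^{-8\ell}$, there is a set $G$ of at least $0.99k$ indices such that*

$$\lambda_{\max}\Big(\frac1k\sum_{j\in G}(Z_j-\mu)(Z_j-\mu)^{\mathrm T}\Big)\le\beta_0^2,\qquad\beta_0\doteq CR_\ell.\tag{11}$$

**Lemma 4.** *If (11) holds with $|G|\ge0.99k$, then Algorithm 3 selects weights with $\beta_u\le4\beta_0$.*

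*Step iii)* By Step i) and Theorem 1, all of $\mathcal B_\ell,\dots,\mathcal B_L$ contain $\mu$, except with probability $3e^{-50\ell}$. Step ii) and (10) now give the claim, since $3e^{-50\ell}+e^{-8\ell}\le e^{-\ell}$. ∎

### 5.2 From Intervals to Balls

Regularity is one way to obtain sub-Gaussian confidence intervals. The next theorem lifts any such intervals to higher dimension. Gaussian test directions are also used in the PAC-Bayesian analysis of [20]. Here they certify a given estimate.

**Theorem 4.** *Assume A1 and $\nu=0$, but not A2, and let $L\le n/10^6$ be any positive integer. Suppose that rules $I_1,\dots,I_{8L}$ map real samples to intervals and have the following property. For each $i$ and $v$, with probability at least $1-e^{-i}$, the interval*

$$I_i(v)\doteq I_i\big(\langle v,X_1\rangle,\dots,\langle v,X_n\rangle\big)$$

*contains $\langle v,\mu\rangle$ and has length at most $K\sigma(v)\sqrt{i/n}$.*

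*Then randomized balls $\mathcal B_1,\dots,\mathcal B_L$ can be built from the sample and these rules alone, such that for each $\ell\le L$, with probability at least $1-e^{-\ell}$,*

$$\mu\in\mathcal B_\ell,\qquad\operatorname{radius}(\mathcal B_\ell)\le C(K+1)R_\ell,\qquad\|\tilde\mu-\mu\|\le C(K+1)R_\ell.$$

*Proof.* Let $\theta_\ell$ minimize the function $D$ of level $\ell$, and put $\Delta\doteq\theta_\ell-\mu$. Draw $N\doteq\lceil e^{4\ell}\rceil$ standard Gaussian vectors $g_1,\dots,g_N$, independently of each other and of the sample. Let $\mathcal B_\ell$ have center $\theta_\ell$ and radius

$$\ell^{-1/2}\max_{i\le N}\ \sup_{y\in I_{8\ell}(g_i)}|y-\langle g_i,\theta_\ell\rangle|.$$

Note that $N\le e^{5\ell}/2$, and that a standard normal variable $\gamma$ satisfies $\mathbb P(|\gamma|\ge\sqrt\ell)\ge e^{-2\ell}$. Consider the following five events.

1. $\|\Delta\|\le CR_\ell$. By Remark 1, this fails with probability at most $e^{-3\ell}$.
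2. All $N$ intervals have the assumed coverage and length. Conditioning on the $g_i$, this fails with probability at most $Ne^{-8\ell}$.
3. $\max_i|\langle g_i,\Delta\rangle|\ge\sqrt\ell\,\|\Delta\|$. Conditioning on the sample, this fails with probability at most $\exp(-e^{2\ell})\le e^{-3\ell}$.
4. $\max_i|\langle g_i,\Delta\rangle|\le4\sqrt\ell\,\|\Delta\|$. This fails with probability at most $2Ne^{-8\ell}$.
5. $\max_i\sigma(g_i)\le\sqrt{\operatorname{Tr}\Sigma}+4\sqrt{\lambda_1\ell}$. The function $\sigma$ is $\sqrt{\lambda_1}$-Lipschitz, so by Gaussian concentration this fails with probability at most $Ne^{-8\ell}$.

All five hold with probability at least $1-4e^{-3\ell}$. By events 2 and 3, the radius is at least $\|\Delta\|$, so $\mu\in\mathcal B_\ell$. By events 1, 2, 4 and 5, it is at most

$$4\|\Delta\|+K\sqrt{8/n}\,\max_i\sigma(g_i)\le C(K+1)R_\ell.$$

Since $\sum_{i\ge\ell}4e^{-3i}\le e^{-\ell}$, inequality (10) completes the proof. ∎

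For $d=1$ the conclusion returns the hypothesis, up to constants and randomization. Thus, for classes defined through their projections, the existence of Euclidean sub-Gaussian confidence balls is a one-dimensional question.

## 6 Lower Bounds

For Gaussian data, the first term of (6) equals $\mathbb E\|\Gamma\|/\sqrt n$, where $\Gamma\sim\mathcal N(0,\Sigma)$. This value is attainable under heavy tails if $\Sigma$ is approximately known [8]. Without that knowledge it is unattainable, even for bounded symmetric noise. The construction is in the spirit of [21].

**Proposition 1.** *For every $n$ and $\varepsilon>0$, there are a dimension $d$ and a finite family of distributions on $\mathbb R^d$ with the following properties. Each has symmetric noise, $\|W_1\|_\infty=1$ almost surely, and $\mathbb E\|\Gamma\|_\infty\le\varepsilon$. For every estimator, some member of the family gives an $\ell_\infty$ error of at least $1$ with probability at least $3/8$.*

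*Proof.* Take $N\ge2n^2$. Index the $d$ coordinates by the vectors $c\in\{-1,0,1\}^N$ with at most $n$ nonzero entries. Let $U$ be uniform on $\{\pm e_1,\dots,\pm e_N\}$. For $\xi\in\{-1,1\}^d$, define

$$X(c)\doteq\xi_c\big(\langle c,U\rangle-1\big).$$

The mean is $-\xi$, and the noise is symmetric with norm one. The matching Gaussian vector is $\Gamma(c)=\xi_c\langle c,g\rangle/\sqrt N$, with $g$ standard Gaussian. Hence $\mathbb E\|\Gamma\|_\infty\le n\sqrt{2\ln(2N)/N}$, which is at most $\varepsilon$ for large $N$.

Draw $\xi$ uniformly. With probability at least $1-n^2/(2N)\ge3/4$, the vectors $U_1,\dots,U_n$ lie on distinct axes. Then $c^*\doteq\sum_tU_t$ is a coordinate, and $X_t(c^*)=0$ for all $t$. Given the $U_t$ and the other signs, the sample does not depend on $\xi_{c^*}$. The error in this coordinate is therefore at least $1$ with conditional probability at least $1/2$. Averaging over $\xi$ proves the claim. ∎

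In this family $\mathbb E\|\bar W_n\|_\infty\le1$, so the first term of (6) is matched up to a constant.

Next we show that (7) requires more than finite covariance, even if the confidence level is known. A similar construction was used in [22] for affine-equivariant estimators.

**Proposition 2.** *For every $K\ge1$ there are integers $\ell\ge d$ such that, for all large $n$, no estimator $\hat\theta$ satisfies*

$$\mathbb P\Big(|\langle v,\hat\theta-\mu\rangle|\le K\sigma(v)\sqrt{\ell/n}\ \text{ for all }v\Big)\ge1-e^{-\ell}\tag{12}$$

*for every distribution on $\mathbb R^d$ with finite covariance.*

*Proof.* Choose a positive integer $a$ with $e^{-a}+K\sqrt{3ae^{-a}}\le1/2$. Take $d>12aK^2$, $h\doteq4d$, $\ell\doteq3ah$ and $n>dh$. Let $P_0$ put mass $h/n$ on each of $e_1,\dots,e_d$ and the rest on the origin. Obtain $P_j$ from $P_0$ by lowering the mass of $e_j$ to $e^{-a}h/n$ and moving the difference to the origin.

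Suppose that (12) holds. Under $P_j$, the choice $v=e_j$ gives $\hat\theta_j\le h/(2n)$, except with probability $e^{-3ah}$. Let $N_j$ count the occurrences of $e_j$ in the sample. Every sample $x$ satisfies $P_0^n(x)\le e^{aN_j}P_j^n(x)$, so

$$P_0^n\big(\hat\theta_j>h/(2n),\ N_j\le2h\big)\le e^{-ah}.$$

Chebyshev's inequality gives $P_0^n(N_j>2h)\le1/h$. Consequently, under $P_0$ we have $\sum_j\hat\theta_j\le dh/(2n)$ with probability at least $3/4-de^{-ah}>1/2$.

Now take $v=(1,\dots,1)$. Under $P_0$, we have $\langle v,\mu\rangle=dh/n$ and $\sigma^2(v)\le dh/n$. The error allowed by (12) is at most $K\sqrt{3ad}\,h/n<dh/(2n)$. Thus the inequality in (12) fails with probability greater than $1/2$, a contradiction. ∎

## 7 Conclusion

We have shown that the regularity condition of [10], imposed only on one-dimensional projections, yields sub-Gaussian confidence regions and confidence-independent estimators in every dimension and norm. The guarantees are direction-dependent and tolerate an unknown number of outliers. For the Euclidean norm, the rate (1) can be attained and certified in polynomial time.

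Our constants are large, and the results are not meant as practical prescriptions. It remains open whether the sharp Gaussian constants are attainable at all confidence levels simultaneously, and whether the direction-dependent bound (7) can be achieved in polynomial time.

## Appendix A: Proof of Lemma 1

The appendices use standard empirical process inequalities, which can be found in [23]. In particular, suppose that a function of $k$ independent arguments changes by at most $1/k$ when one argument is replaced. The bounded differences inequality states that it exceeds its mean by $x$ with probability at most $e^{-2kx^2}$, and likewise for the lower tail.

Both $S(r)$ and the supremum in (4) have this property as functions of the block means, because the members of $\mathcal F_r$ take values in $[0,1]$. On the clean sample, the first has mean $s(r)$. The second has mean at most $2s(r)$, by symmetrization. A one-sided deviation of $0.005$ has probability at most $\exp(-2k\cdot0.005^2)=e^{-50\ell}$.

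The outliers affect at most $\nu\le\ell$ blocks. They change either quantity by at most $\ell/k=10^{-6}<0.005$. This proves (2)–(4). ∎

## Appendix B: Proof of Lemma 2

Fix $T$ of rank at most $2\ell$. Write $Z_j^\circ-\mu=U_j+V_j$, where $U_j\doteq T(Z_j^\circ-\mu)$. The offset $b$ absorbs $\langle v,\mu\rangle$, and $\phi$ is 1-Lipschitz. Therefore

$$s(r)\le\mathbb E\sup_{v,b}\frac1k\sum_j\alpha_j\phi(\langle v,U_j\rangle-b)+\frac1r\,\mathbb E\sup_{\|v\|_*\le1}\frac1k\sum_j|\langle v,V_j\rangle|.$$

Since $\phi(x)=\int_0^1\mathbb I(x>y)\,dy$, the first term is at most the Rademacher average of the half-spaces in the range of $T$. Their VC dimension is at most $2\ell+1\le3\ell$. By Sauer's lemma they induce at most $(ek/(3\ell))^{3\ell}$ patterns on $k$ points. The Rademacher average of $N$ binary patterns is at most $\sqrt{2\ln N/k}$, so the first term is at most

$$\sqrt{6\cdot10^{-6}\ln(10^6e/3)}<0.01.$$

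For the second term, the $V_j$ are independent and centered. Symmetrization, followed by the contraction inequality for $x\mapsto|x|$, gives

$$\mathbb E\sup_{\|v\|_*\le1}\frac1k\sum_j|\langle v,V_j\rangle|\le\sup_{\|v\|_*\le1}\mathbb E|\langle v,V_1\rangle|+2\,\mathbb E\Big\|\frac1k\sum_j\alpha_jV_j\Big\|.$$

By desymmetrization, the last expectation is at most $2\mathbb E\|(I-T)\bar W_{km}\|$. Expected norms of centered partial sums are nondecreasing, and $km\ge n/2$. Hence $\mathbb E\|(I-T)\bar W_{km}\|\le2\mathbb E\|(I-T)\bar W_n\|$. We conclude that

$$\mathbb E\sup_{\|v\|_*\le1}\frac1k\sum_j|\langle v,V_j\rangle|\le\sup_{\|v\|_*\le1}w_\ell\big((I-T)^{\mathrm T}v\big)+8\,\mathbb E\|(I-T)\bar W_n\|.\tag{13}$$

Taking the infimum over $T$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Let $V_j\doteq Z_j^\circ-\mu$. If $R_\ell=0$, these vectors vanish and the uncorrupted blocks form a suitable set $G$. Assume therefore that $R_\ell>0$.

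For $T=0$, the right side of (13) is at most $C_1R_\ell$, with $C_1$ absolute. Set $r\doteq1000C_1R_\ell$ and

$$H\doteq\sup_{\|v\|\le1}\frac1k\sum_j\min\{1,|\langle v,V_j\rangle|/r\}.$$

Then $\mathbb EH\le0.001$. By bounded differences, $H\le0.003$ with probability at least $1-e^{-8\ell}$. On this event, for every $g\ne0$, at most $0.003k$ indices satisfy $|\langle g,V_j\rangle|\ge r\|g\|$.

We now use the Gaussian rounding argument of [4]. Let $M$ be positive semidefinite with trace one, and let $J\doteq\{j:V_j^{\mathrm T}MV_j>400r^2\}$. For $g\sim\mathcal N(0,M)$ and $j\in J$,

$$\mathbb P_g\big(|\langle g,V_j\rangle|\ge r\|g\|\big)\ge\mathbb P_g\big(|\langle g,V_j\rangle|\ge4r\big)-\mathbb P_g(\|g\|>4)\ge0.84-\tfrac1{16}>\tfrac34.$$

Summing over $J$ gives $|J|\le0.004k$.

Let $\mathcal U\doteq\{u\in[0,1]^k:\sum_ju_j\ge0.996k\}$. The indicator of the complement of $J$ belongs to $\mathcal U$. The minimax theorem for bilinear functions on compact convex sets thus gives

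$$\min_{u\in\mathcal U}\lambda_{\max}\Big(\frac1k\sum_ju_jV_jV_j^{\mathrm T}\Big)=\max_M\min_{u\in\mathcal U}\frac1k\sum_ju_jV_j^{\mathrm T}MV_j\le400r^2.$$

For a minimizing $u$, let $G$ consist of the uncorrupted blocks with $u_j\ge1/2$. At most $0.008k+\ell\le0.01k$ indices are excluded, and (11) holds with $\beta_0^2=800r^2$. ∎

## Appendix D: Proof of Lemma 4

Consider the invariant

$$\sum_{j\in G}(1-u_j)\le\sum_{j\notin G}(1-u_j).\tag{14}$$

It holds initially. It implies $\sum_{j\in G}u_j\ge|G|-(k-|G|)\ge0.98k$, so every iterate satisfying it is recorded.

If such an iterate has $\beta_u=0$, the claim is immediate. Otherwise the update preserves (14) whenever $\sum_{j\in G}u_j\tau_j<\sum_{j\notin G}u_j\tau_j$. The loop is finite and $\sum_ju_j\tau_j=k\beta_u^2$. Hence some recorded iterate satisfies both (14) and

$$\frac1k\sum_{j\in G}u_j\tau_j\ge\frac{\beta_u^2}2.\tag{15}$$

For this iterate and its eigenvector $v$, put $x\doteq|\langle v,\theta_u-\mu\rangle|$. Since $\sum_ju_j(Z_j-\theta_u)=0$,

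$$\Big(\sum_{j\in G}u_j\Big)\langle v,\theta_u-\mu\rangle=\sum_{j\in G}u_j\langle v,Z_j-\mu\rangle+\sum_{j\notin G}u_j\langle v,Z_j-\theta_u\rangle.$$

The Cauchy–Schwarz inequality gives $0.98x\le\beta_0+0.1\beta_u$. By (15), (11) and the triangle inequality,

$$\beta_u/\sqrt2\le\beta_0+x\le2.03\beta_0+0.11\beta_u.$$

Therefore $\beta_u\le4\beta_0$. The selected iterate has a value at least as small. ∎
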